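\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Wass}{\mathcal{W}_2}
\newcommand{\hmu}{\hat{\mu}}

\title{One Direction Suffices: A Short Proof That\\
Slight Condition Corruption Improves Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional diffusion models (DMs) can benefit from a little noise in their
training conditions. The main theorem of Chen et al.\ (NeurIPS 2024) quantifies
this for Gaussian mixtures: with $n$ samples of a class in dimension $d$,
embedding noise of size $\gamma=O(1/\sqrt n)$ lowers the expected squared
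2-Wasserstein error by $\Omega(\gamma^2d/n)$. This paper gives a short,
self-contained proof. Its central step tests the generated covariance on one
fixed vector and applies the Cauchy--Schwarz inequality. The resulting bound has
explicit constants, holds for all $n$ and $d$, and has the optimal order when
$n\ge 2d+4$. The derivation also corrects the original one: corruption adds a
rank-one matrix to the covariance, not a multiple of the identity. The
Wasserstein theorem survives this correction. The accompanying entropy gain
remains positive, but loses its stated factor $d$.
\end{abstract}

\section{Introduction}

Diffusion models \cite{ho,song} are commonly trained on pairs of data and
conditions, and some of those conditions are wrong. Chen et al.\ \cite{chen}
found in extensive experiments that a small amount of such corruption improves
the generated images. They explained the effect with a linear denoiser trained on
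a Gaussian mixture. Their main result \cite[Theorem~2]{chen} says that slight
noise in the class embedding moves the generated distribution closer to the
truth, on average over the training set.

The proof in \cite{chen} has several stages. It diagonalizes and discretizes the
sampler, telescopes recursions for the mean and the variance, and evaluates the
limiting integrals. It then expands the square roots of the perturbed sample
eigenvalues in $\gamma$, and bounds the leading term with a conditional variance
lemma and Jensen's inequality. The remainder of that expansion involves negative
powers of random eigenvalues, whose moments are not estimated there.

In this paper, we show that \textbf{second moments along a single direction are
enough to prove the theorem}. Our findings are the following.
\begin{itemize}
\item For generation quality, we prove the $\Omega(\gamma^2d/n)$ gain with no
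discretization, no asymptotic expansion, no conditioning and no rank assumption
(Theorem~\ref{thm:quality}). The whole proof consists of
Lemmas~\ref{lem:score} and~\ref{lem:flow} and Appendix~\ref{app:quality}.
\item For generation diversity, we correct the covariance formula of
\cite{chen} and compute the entropy gain exactly (Theorem~\ref{thm:diversity}).
The rate $\Theta(\gamma^2d)$ in \cite[Theorem~1]{chen} does not hold uniformly
in $d$.
\item For the scope of the main theorem, we show that its rate and its
restriction on the noise have the right order (Proposition~\ref{prop:sharp}),
and that the gain also holds for the covariance as printed in \cite{chen}
(Proposition~\ref{prop:iso}).
\end{itemize}

\section{Preliminary}

We work in the model of \cite[Section~4 and Appendix~A]{chen}.

\medskip\noindent\textbf{Data Distribution.}
The data follow a mixture $\sum_k w_k\N(\mu_k,I)$ on $\mathbb{R}^d$, with $n_k$
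training points in class $k$. Each class has its own denoiser parameters, so we
fix a class and drop its index. Thus $X=(x_1,\dots,x_n)$ is an i.i.d.\ sample
from $\mathbb{P}=\N(\mu,I)$, and we put $M=\|\mu\|^2$. The sample mean $\hmu$ and
the sample covariance $\Sigma=\frac1n\sum_i(x_i-\hmu)(x_i-\hmu)^\top$ satisfy
\begin{equation}\label{eq:moments}
\E\hmu=\mu,\qquad \Cov(\hmu)=\tfrac1n I,\qquad
\E\Sigma=\bigl(1-\tfrac1n\bigr)I .
\end{equation}

\noindent\textbf{Training with Condition Corruption.}
Let $r_t=e^{-t}$ and $\sigma_t=\sqrt{1-e^{-2t}}$, and let $c$ be the one-hot
embedding of the class. Given $X$, draw $x$ uniformly from the sample, draw
independent standard Gaussian vectors $\epsilon$ and $\xi$, and set
$\tilde x=r_tx+\sigma_t\epsilon$ and $\tilde c=c+\gamma\xi$. For each $t>0$, the
trained matrices $(W_t,V_t)$ minimize
\begin{equation}\label{eq:loss}
\E_{x,\epsilon,\xi}\,\|W\tilde x+V\tilde c-\epsilon\|^2 .
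\end{equation}
Clean training is the case $\gamma=0$. Throughout, we write
\[
a=\frac{\gamma^2}{1+\gamma^2}\in[0,1).
\]

\noindent\textbf{Generation.}
The learned score is $s_t(z)=-(W_tz+V_tc)/\sigma_t$. The sampler solves
\begin{equation}\label{eq:ode}
\dot z_t=z_t+s_{T-t}(z_t)\quad(0\le t<T),\qquad z_0\sim\N(0,I),
\end{equation}
with $z_0$ independent of $X$, and outputs $z_T=\lim_{t\uparrow T}z_t$. Let
$\mathbb{Q}_{X,T}$ and $\mathbb{Q}^c_{X,T}$ be the laws of the output given $X$
after clean and corrupted training.

\medskip\noindent\textbf{Wasserstein Distance.}
The main proof quotes one classical formula \cite{givens,gelbrich}: for every
$m\in\mathbb{R}^d$ and every positive semidefinite $S$,
\begin{equation}\label{eq:w2}
\Wass^2\bigl(\N(\mu,I),\N(m,S)\bigr)=\|m-\mu\|^2+d+\Tr S-2\Tr S^{1/2}.
\end{equation}

\section{Theoretical Analysis}

We state the results here and prove them in Appendix~\ref{app}. By
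Lemmas~\ref{lem:score} and~\ref{lem:flow}, as $T\to\infty$,
\begin{equation}\label{eq:laws}
\mathbb{Q}_{X,T}\to\N(\hmu,\Sigma),\qquad
\mathbb{Q}^c_{X,T}\to\N\bigl((1-a)\hmu,\ \Sigma+a\hmu\hmu^\top\bigr).
\end{equation}
Corruption therefore shrinks the mean and adds variance along it.

Lemmas~2 and~4 of \cite{chen} have $a\|\hmu\|^2I$ in place of
$a\hmu\hmu^\top$. The two agree when $d=1$, and a small example separates them
when $d=2$. Train on the single point $(1,0)^\top$. The second coordinate of
$\tilde x$ is then $\sigma_t\epsilon_2$, so $(W_t)_{22}=1/\sigma_t$ predicts
$\epsilon_2$ with zero error for every $\gamma$. The rank-one formula gives this
value, whereas the isotropic one gives $\sigma_t/(\sigma_t^2+ar_t^2)$.

\subsection{Generation Diversity: Clean vs.\ Corrupted Training}

Let $D_T=H(\mathbb{Q}^c_{X,T})-H(\mathbb{Q}_{X,T})$, where $H$ is differential
entropy.

\begin{theorem}\label{thm:diversity}
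Suppose that $\gamma>0$, $\hmu\ne0$ and $\Sigma$ is invertible. Then $D_T$ is
positive and increasing for $T>0$, and
\[
\lim_{T\to\infty}D_T=\tfrac12\log\bigl(1+a\,\hmu^\top\Sigma^{-1}\hmu\bigr).
\]
If $n\ge2d+4$, then $\E_XD_T\le\gamma^2(M+\frac12)$ for every $T>0$.
\end{theorem}

Appendix~\ref{app:diversity} contains the proof. Corruption does increase
diversity, by $\Theta(\gamma^2)$ as $\gamma\to0$ for a fixed training set.
However, the last bound is free of $d$. Hence the rate $\Theta(\gamma^2d)$ cannot
hold with constants that depend only on $M$.

\subsection{Generation Quality: Clean vs.\ Corrupted Training}

The main theorem concerns the expected gain
\[
G_T=\E_X\bigl[\Wass^2(\mathbb{P},\mathbb{Q}_{X,T})
-\Wass^2(\mathbb{P},\mathbb{Q}^c_{X,T})\bigr].
\]

\begin{theorem}[Main theorem]\label{thm:quality}
Let $K=M+M^2/4$. For all $n,d\ge1$ and $\gamma>0$, the limit
$G_\infty=\lim_{T\to\infty}G_T$ exists, and
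\begin{equation}\label{eq:main}
G_\infty\ \ge\ \frac{\gamma^2}{(1+\gamma^2)^2}\Bigl(\frac dn-K\gamma^2\Bigr).
\end{equation}
In particular, if $\gamma\le C/\sqrt{\max_kn_k}$ and $4KC^2\le d$, then for all
sufficiently large $T$,
\[
G_T\ \ge\ \frac1{2(1+C^2)^2}\cdot\frac{\gamma^2d}{n}.
\]
\end{theorem}

Appendix~\ref{app:quality} contains the proof. Since \cite{chen} takes $M$ to be
a constant, this is \cite[Theorem~2]{chen} with its constants made explicit. A
small $C$, depending only on $M$, works in every dimension, and any given $C$
works once $d\ge4KC^2$. The next result shows that the rate cannot be improved,
and that the hypothesis $\gamma=O(1/\sqrt{\max_kn_k})$ has to be read with a
restriction of this kind.

\begin{proposition}\label{prop:sharp}
If $n\ge2d+4$, then $G_\infty\le a\bigl((4+3M)\frac dn-aM\bigr)$.
\end{proposition}

Indeed, take equal class sizes and $\gamma=C/\sqrt n$ with $MC^2>(4+3M)d$. Then
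$G_\infty<0$ for all large $n$. For example, corruption is harmful when $d=M=1$,
$\gamma=3/\sqrt n$ and $n\ge32$, under either covariance formula.

The conclusion of the main theorem does not depend on our correction. Let
$G^{\mathrm{iso}}_\infty$ be the gain obtained when $a\hmu\hmu^\top$ in
\eqref{eq:laws} is replaced by $a\|\hmu\|^2I$. The derivation of that law in
\cite{chen} assumes that $\Sigma$ has full rank, which forces $d<n$.

\begin{proposition}\label{prop:iso}
If $d\le n$ and $\gamma^2\le\frac1{2(1+M)^2n}$, then
$G^{\mathrm{iso}}_\infty\ge\frac{\gamma^2d}{3n}$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:scope}. Neither is needed for
Theorem~\ref{thm:quality}.

\section{Related Work}

\noindent\textbf{Linear Diffusion Models.}
Optimal linear denoisers are known to give the score of a Gaussian fitted to the
data; see, for example, Li et al.\ \cite{li}. Wang and Vastola \cite{wang} and
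Pierret and Galerne \cite{pierret} solved the sampling equation for a Gaussian
score in closed form. The formula in Lemma~\ref{lem:flow} is theirs, and we
include its verification for completeness.

\medskip\noindent\textbf{Training with Noise.}
The model, the statement of the main theorem and the use of \eqref{eq:w2} are due
to Chen et al.\ \cite{chen}, whose proof is the only earlier one we know.
Maduabuchi et al.\ \cite{cat} later studied structured embedding noise in video
models. Bishop \cite{bishop} identified input noise with Tikhonov regularization,
which is the mechanism behind Lemma~\ref{lem:score}. That slight shrinkage lowers
squared error is a classical principle of ridge regression \cite{hoerl}, and
Matsuda and Strawderman \cite{matsuda} studied shrinkage under Wasserstein loss.
We also use L\"owner's monotonicity of the matrix square root, with its textbook
proof (see \cite[Chapter~V]{bhatia}). The step we contribute is the estimate
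\eqref{eq:direction}--\eqref{eq:key}, which replaces the analysis of sample
eigenvalues.

\section{Conclusion and Limitation}

Condition corruption helps in this model because it shrinks the sample mean. To
first order in $a$, shrinkage saves $2ad/n$, and testing one direction shows that
the added variance costs at most $ad/n$.

The analysis shares the limitations of the original one. It assumes Gaussian
classes, exactly trained linear denoisers and continuous sampling without
guidance. The threshold on $T$ comes from a limit, so it may depend on $n$, $d$,
$M$ and $\gamma$. Our corrections concern only this model and have no bearing on
the experiments of \cite{chen}.

\begin{thebibliography}{99}

\bibitem{ho} J.~Ho, A.~Jain, and P.~Abbeel.
Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.

\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and
B.~Poole. Score-based generative modeling through stochastic differential
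equations. \emph{ICLR}, 2021.

\bibitem{chen} H.~Chen, Y.~Han, D.~Misra, X.~Li, K.~Hu, D.~Zou, M.~Sugiyama,
J.~Wang, and B.~Raj. Slight corruption in pre-training data makes better
diffusion models. \emph{NeurIPS}, 2024. arXiv:2405.20494.

\bibitem{givens} C.~R. Givens and R.~M. Shortt. A class of Wasserstein metrics
for probability distributions. \emph{Michigan Math. J.}, 31:231--240, 1984.

\bibitem{gelbrich} M.~Gelbrich. On a formula for the $L^2$ Wasserstein metric
between measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.},
147:185--203, 1990.

\bibitem{li} X.~Li, Y.~Dai, and Q.~Qu. Understanding generalizability of
diffusion models requires rethinking the hidden Gaussian structure.
\emph{NeurIPS}, 2024.

\bibitem{wang} B.~Wang and J.~J. Vastola. The hidden linear structure in
score-based models and its application. arXiv:2311.10892, 2023.

\bibitem{pierret} E.~Pierret and B.~Galerne. Diffusion models for Gaussian
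distributions: Exact solutions and Wasserstein errors. \emph{ICML}, 2025.
arXiv:2405.14250.

\bibitem{cat} C.~Maduabuchi, H.~Chen, Y.~Han, and J.~Wang. Corruption-aware
training of latent video diffusion models for robust text-to-video generation.
arXiv:2505.21545, 2025.

\bibitem{bishop} C.~M. Bishop. Training with noise is equivalent to Tikhonov
regularization. \emph{Neural Computation}, 7:108--116, 1995.

\bibitem{hoerl} A.~E. Hoerl and R.~W. Kennard. Ridge regression: Biased
estimation for nonorthogonal problems. \emph{Technometrics}, 12:55--67, 1970.

\bibitem{matsuda} T.~Matsuda and W.~E. Strawderman. Predictive density estimation
under the Wasserstein loss. arXiv:1904.02880, 2019.

\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{muirhead} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical
Theory}. Wiley, 1982.

\end{thebibliography}

\appendix

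\section{Derivations and Proofs}\label{app}

\subsection{The Learned Conditional Score}

\begin{lemma}\label{lem:score}
Let $\gamma\ge0$, $m=(1-a)\hmu$ and $S=\Sigma+a\hmu\hmu^\top$. Every minimizer of
\eqref{eq:loss} gives the score
\begin{equation}\label{eq:score}
s_t(z)=-S_t^{-1}(z-r_tm),\qquad\text{where } S_t=\sigma_t^2I+r_t^2S .
\end{equation}
\end{lemma}

\begin{proof}
At a least-squares minimizer, the residual is orthogonal in $L^2$ to each
coordinate of $\tilde c$ and of $\tilde x$. These two conditions read
\begin{align*}
r_tW_t\hmu c^\top+V_t(cc^\top+\gamma^2I)&=0,\\
W_t\bigl(\sigma_t^2I+r_t^2\Sigma+r_t^2\hmu\hmu^\top\bigr)+r_tV_tc\,\hmu^\top
&=\sigma_tI .
\end{align*}
Applying the first to the unit vector $c$ gives $V_tc=-r_tW_tm$, because
$1-a=1/(1+\gamma^2)$. The second then becomes $W_tS_t=\sigma_tI$.
\end{proof}

\subsection{The Generated Distribution}

\begin{lemma}\label{lem:flow}
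For any $m$ and any $S\succeq0$, the sampler \eqref{eq:ode} with score
\eqref{eq:score} outputs
\begin{equation}\label{eq:output}
z_T=m+S^{1/2}S_T^{-1/2}(z_0-r_Tm).
\end{equation}
If $m$ and $S$ are polynomials in $X$, and $Q_T$ is the law of $z_T$ given $X$,
then $\E_X\Wass^2(\mathbb{P},Q_T)\to\E_X\Wass^2(\mathbb{P},\N(m,S))$ as
$T\to\infty$.
\end{lemma}

\begin{proof}
The matrices $S_t=I+e^{-2t}(S-I)$ commute, so
$\frac{d}{dt}S_t^{1/2}=S_t^{-1/2}-S_t^{1/2}$ for $t>0$. For any fixed $w$, the
path $z_t=r_{T-t}m+S_{T-t}^{1/2}w$ therefore satisfies
\[
\dot z_t=z_t-S_{T-t}^{-1/2}w=z_t+s_{T-t}(z_t).
\]
Taking $w=S_T^{-1/2}(z_0-r_Tm)$ gives the unique solution of this linear equation
that starts at $z_0$. This proves \eqref{eq:output}.

As $T\to\infty$, we have $z_T\to z_\infty=m+S^{1/2}z_0$ pointwise. For $T\ge1$ we
have $S_T\succeq I/4$, so $\|z_T\|\le\|m\|+2\sqrt{\Tr S}\,(\|z_0\|+\|m\|)$, which
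is square integrable. By dominated convergence,
$\E_X\Wass^2(Q_T,\N(m,S))\le\E\|z_T-z_\infty\|^2\to0$. The triangle inequalities
for $\Wass$ and $L^2$ give the last claim.
\end{proof}

\subsection{Diversity and Quality}

\subsubsection{Generation Diversity}\label{app:diversity}

Here and in Appendix~\ref{app:scope}, but not in the main proof, we use two
standard facts about Gaussian samples \cite[Chapter~3]{muirhead}: $\hmu$ and
$\Sigma$ are independent, and $\E\Sigma^{-1}=\frac n{n-d-2}I$ if $n>d+2$. In that
case,
\begin{equation}\label{eq:wishart}
\E\,\hmu^\top\Sigma^{-1}\hmu=\frac n{n-d-2}\Bigl(M+\frac dn\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:diversity}]
Put $\tau=e^{2T}-1$. By \eqref{eq:output}, the output is Gaussian with covariance
$e^{2T}S(S+\tau I)^{-1}$. Its entropy is half the log-determinant of this matrix,
plus a constant depending only on $d$. The identity
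$\det(R+vv^\top)=(1+v^\top R^{-1}v)\det R$ gives
\[
2D_T=\log\bigl(1+a\hmu^\top\Sigma^{-1}\hmu\bigr)
-\log\bigl(1+a\hmu^\top(\Sigma+\tau I)^{-1}\hmu\bigr).
\]
The second logarithm equals the first at $T=0$ and decreases strictly to $0$.
This proves the first assertion, and shows that
$D_T\le\frac12\gamma^2\hmu^\top\Sigma^{-1}\hmu$. If $n\ge2d+4$, the hypotheses on
$\hmu$ and $\Sigma$ hold almost surely, and \eqref{eq:wishart} is at most $2M+1$.
\end{proof}

\subsubsection{Generation Quality}\label{app:quality}

\begin{proof}[Proof of Theorem~\ref{thm:quality}]
Put $A=(\Sigma+a\hmu\hmu^\top)^{1/2}$, $B=\Sigma^{1/2}$ and $\delta=\Tr(A-B)$. By
the two lemmas, \eqref{eq:w2} and \eqref{eq:moments}, the limit exists and equals
\begin{align}
G_\infty&=\E\bigl[\|\hmu-\mu\|^2-\|(1-a)\hmu-\mu\|^2-a\|\hmu\|^2+2\delta\bigr]
\notag\\
&=a(1-a)\frac dn-a^2M-\bigl(aM-2\E\delta\bigr).\label{eq:gain}
\end{align}
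It remains to bound $\E\delta$ from below.

We have $A-B\succeq0$. Indeed, if $(A-B)w=\lambda w$ with $\lambda<0$, then
$0\le\|Aw\|^2-\|Bw\|^2=\lambda\,w^\top(A+B)w$. This forces $Aw=Bw=0$, and so
$w=0$. Consequently the operator norm of $A-B$ is at most its trace $\delta$.

Fix a unit vector $u$ with $\mu=\sqrt M\,u$. Since
$\|Au\|-\|Bu\|\le\|(A-B)u\|\le\delta$,
\begin{equation}\label{eq:direction}
a(u^\top\hmu)^2=\|Au\|^2-\|Bu\|^2\le\delta\,\bigl(\|Au\|+\|Bu\|\bigr).
\end{equation}
By \eqref{eq:moments},
\[
\E\,u^\top\hmu=\sqrt M,\qquad \E\|Bu\|^2=1-\tfrac1n\le1,\qquad
\E\|Au\|^2=1+aM-\tfrac{1-a}n\le1+aM .
\]
Take square roots in \eqref{eq:direction}, then expectations. The
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:key}
aM\le\E\delta\cdot\E\bigl(\|Au\|+\|Bu\|\bigr)
\le\E\delta\cdot\bigl(\sqrt{1+aM}+1\bigr).
\end{equation}
Thus $\E\delta\ge\sqrt{1+aM}-1$, and
\[
aM-2\E\delta\le\bigl(\sqrt{1+aM}-1\bigr)^2\le a^2M^2/4 .
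\]
Now \eqref{eq:gain} gives $G_\infty\ge a(1-a)d/n-a^2K$, which is \eqref{eq:main}.

Under the additional hypotheses, $K\gamma^2\le d/(4n)$ and $\gamma\le C$. Hence
$G_\infty\ge\frac34(1+C^2)^{-2}\gamma^2d/n$, and the stated bound on $G_T$ holds
for all large $T$.
\end{proof}

\subsection{The Scope of the Main Theorem}\label{app:scope}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Keep the notation of Appendix~\ref{app:quality}. The matrix $B$ is almost surely
invertible. Expanding the product and using $A^2=B^2+a\hmu\hmu^\top$,
\[
0\le\Tr\bigl[(A-B)B^{-1}(A-B)\bigr]=a\,\hmu^\top B^{-1}\hmu-2\delta .
\]
Since $B^{-1}\preceq\frac12(I+\Sigma^{-1})$, equation \eqref{eq:wishart} yields
\[
2\E\delta\le a\Bigl(M+\frac dn\Bigr)\Bigl(1+\frac{d+2}{2(n-d-2)}\Bigr)
\le aM+\frac{ad}n+a\Bigl(M+\frac12\Bigr)\frac{3d}n .
\]
The last step uses $2(n-d-2)\ge n$, $d+2\le3d$ and $d/n\le\frac12$. Substituting
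into \eqref{eq:gain} proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iso}]
Here we follow \cite{chen} in conditioning on $\hmu$ and using Jensen's
inequality, but we apply it to the exact expression. Let $h=a\|\hmu\|^2$, and let
$\lambda$ be a uniformly chosen eigenvalue of $\Sigma$, counted with
multiplicity. Then $\lambda$ is independent of $h$, and $\E\lambda\le1$. By
\eqref{eq:w2} and \eqref{eq:moments},
\[
G^{\mathrm{iso}}_\infty=a(2-a)\frac dn-a^2M
+d\,\E\bigl[2\sqrt{\lambda+h}-2\sqrt\lambda-h\bigr].
\]
The bracket is convex and nonincreasing in $\lambda$. Its expectation given $h$
is therefore at least $2\sqrt{1+h}-2-h\ge-h^2/4$. Since $\hmu\sim\N(\mu,I/n)$ and
$d\le n$,
\[
\E\|\hmu\|^4=\Bigl(M+\frac dn\Bigr)^2+\frac{4M}n+\frac{2d}{n^2}\le3(1+M)^2 .
\]
Together with $M\le d(1+M)^2/4$, this gives
\[
G^{\mathrm{iso}}_\infty\ge ad\Bigl(\frac1n-a(1+M)^2\Bigr)\ge\frac{ad}{2n}
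\ge\frac{\gamma^2d}{3n},
\]
where the last step uses $\gamma^2\le\frac12$.
\end{proof}

\end{document}
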